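# How Far Can Weight Tying Go: Exploding Gradients in Plain Networks with Odd Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

SeqNet slows the exploding gradient of a plain network by widening each block by a factor $k$ and initializing its second layer as the transpose of the first. We study the limits of this idea at initialization, with Gaussian inputs and large-batch normalization before the activation. For a class of odd activations that includes tanh, we find the smallest backward-to-forward variance ratio over **all** weights of a high-dimensional block with white output. It is $1+\Theta(1/k)$, orthogonal tying attains it, and every asymptotically optimal block with bounded norms is tied up to a rotation. Consequently, a wide stack of $L$ independently rotated white tanh blocks with bounded norms needs $k=\Omega(L)$ to keep the ratio bounded. Tying across blocks does exponentially better. We construct one tied tanh block with $k=O(\log^2L)$ that can be repeated $L$ times with ratio at most $3+\delta$, for any fixed $\delta>0$.

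## 1. Introduction

Normalization holds the forward signal of a deep network at a constant scale, but it does not do the same for the backward signal (Philipp et al., 2017; Yang et al., 2019). Hu (n.d.) measures the mismatch by comparing how a map $f$ scales the backward and forward variances. We write $\rho(f)$ for the quotient of the two factors. On Gaussian input $\rho(f)\ge1$, with equality only for affine maps. Hu's SeqNet stacks blocks $W^\top\mathrm{ReLU}(Wx)$ whose hidden layer is $k$ times wider than the input, which gives $\rho=1+\Theta(1/k)$ per block.

That calculation concerns one random choice of weights, and it leaves open whether other weights do much better. ReLU is a poor test case, because mirrored pairs of ReLUs are exactly linear (Balduzzi et al., 2017). The other two activations that Hu examines, tanh and SELU, have no such identity. Still, a block has $2kd^2$ free parameters in dimension $d$, and one might hope to spend them on cancelling the nonlinear terms.

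For tanh we find that **tying cannot be improved within a white block, but it can be improved exponentially across blocks**.

The first half comes from counting. Every odd-degree term of the activation enters the block through a matrix whose trace is fixed by the linear term and whose rank is at most the number of neurons. Such a matrix cannot be small. The second half comes from geometry. If each small group of coordinates has evenly spread neurons, the block acts on that group almost radially, and the derivative bounds for successive radial maps telescope.

We make three contributions, all for Gaussian network inputs and normalized pre-activations.

1. We bound $\rho$ from below for all weights, in terms of the isotropy of the output. For odd activations with scalar ratio at most 2 and white outputs, we find the exact high-dimensional optimum. Under norm bounds, we show that attaining it forces tying.
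2. For tanh, we show that wide stacks of $L$ independently rotated white blocks with bounded norms need $k=\Omega(L)$ for a bounded ratio.
3. We give a deterministic tanh network of finite width that needs only $k=O(\log^2L)$.

## 2. Evidence of a Barrier

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The entrywise product is $\circ$, and $G^{\circ n}$ is an entrywise power.

A *block* is a nonconstant map
$$f(x)=M\sigma(\mathcal B(Wx)),\qquad W\in\mathbb R^{D\times d},\quad M\in\mathbb R^{d\times D},$$
where $W$ has nonzero rows. Its *expansion* is $k=D/d$. The BatchNorm layer $\mathcal B$ standardizes each coordinate with its population mean and variance. These are constants during back propagation, as in the large-batch setting of Hu. For $x\sim\mathcal N(0,I_d)$ we have $\mathcal B(Wx)=Ux$, where the rows $u_1,\dots,u_D$ of $U$ are the normalized rows of $W$.

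**Definition 2.1.** Let $f:\mathbb R^d\to\mathbb R^d$ have Jacobian $J$ and output covariance $\Sigma$ under $x\sim\mathcal N(0,I_d)$. Set
$$R_f=\frac{\operatorname{tr}\Sigma}{d},\qquad R_b=\frac{\mathbb E\|J\|_F^2}{d},\qquad \rho(f)=\frac{R_b}{R_f},\qquad \iota(f)=\frac{(\operatorname{tr}\Sigma^{1/2})^2}{d\operatorname{tr}\Sigma}.$$
We call $\iota(f)\in[1/d,1]$ the *isotropy*. The map is *white* if $\iota(f)=1$, that is, if $\Sigma$ is a multiple of $I_d$.

Here $R_f$ and $R_b$ are Hu's scaling ratios for an independent isotropic output derivative. Whiteness is the second-moment form of Hu's assumption of i.i.d. coordinates.

**Assumption 2.2.** All neurons use the same locally absolutely continuous, non-affine $\sigma$. For $Z\sim\mathcal N(0,1)$, we have $\mathbb E\sigma'(Z)^2<\infty$ and $\mathbb E\sigma'(Z)\ne0$.

This assumption holds throughout. A BatchNorm gain or bias common to all neurons can be absorbed into $\sigma$.

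### 2.1. Three familiar blocks

Scale $\sigma$ so that $\operatorname{Var}\sigma(Z)=1$, and let $p_n$ be the square of its $n$-th orthonormal Hermite coefficient. Define
$$p=p_1,\qquad q=1-p,\qquad r=\sum_{n\ge1}np_n=\mathbb E\sigma'(Z)^2,\qquad \omega=\sum_{n\text{ odd}}(n-1)p_n .$$
Thus $\omega=0$ exactly when $\sigma(t)-\sigma(-t)$ is linear, and $\omega=r-1$ when $\sigma$ is odd.

The block with $U=M=I$ has ratio $r$. A mirrored block, with matrices $\begin{bmatrix}U\\-U\end{bmatrix}$ and $[M,-M]$, replaces $\sigma$ by its odd part. This linearizes ReLU and does nothing for tanh.

In a tied block, the $k$ linear contributions to an output add coherently, while the nonlinear ones add like independent noise. This suggests the ratio
$$\rho_*(k)=1+\frac{r-1}{pk+q}.\tag{1}$$

### 2.2. Numerical values

| Activation | $p$ | $r=\rho_*(1)$ | $\rho_*(2)$ | $\rho_*(4)$ | $\rho_*(8)$ |
|---|---|---|---|---|---|
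| tanh | 0.930 | 1.178 | 1.092 | 1.047 | 1.024 |
| erf | 0.914 | 1.226 | 1.118 | 1.060 | 1.031 |
| sin | 0.851 | 1.313 | 1.169 | 1.088 | 1.045 |

Table 1: Rounded values of (1).

Our proofs need only $r\le2$, which is easy to check for tanh. Put $a=\mathbb E\operatorname{sech}^2Z\ge\mathbb Ee^{-Z^2}=1/\sqrt3$. Then $\mathbb E\operatorname{sech}^4Z\le a$ and $\operatorname{Var}\tanh Z\ge a^2$, so $r\le\sqrt3$.

## 3. Theory of Optimal Blocks

**Proof strategy.** Let $G=UU^\top$. The Hermite expansions of $\sigma$ and $\sigma'$ give
$$\Sigma=\sum_{n\ge1}p_nMG^{\circ n}M^\top,\qquad \mathbb EJJ^\top=\sum_{n\ge1}np_nMG^{\circ n}M^\top.\tag{2}$$
So $\rho(f)$ is the mean of $n$ under the weights $p_nT_n$, where $T_n=\operatorname{tr}(MG^{\circ n}M^\top)\ge0$. We show that making one output nearly linear uses up part of a budget of $D$ neurons. We then show that an even split of this budget is best. All proofs are in Appendix A.

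### 3.1. Bounds for general activations

Our starting inequality is not new. It follows from Vybíral (2020), and essentially the same estimate underlies the autoencoder bound of Shevchenko et al. (2023). We include a proof because we later need to understand near-equality.

**Proposition 3.1.** *For every $M$, every $U$ with unit rows and every odd $n$, we have $\|MU\|_*^2\le DT_n$.*

Rotating the output changes neither $\rho$ nor $\iota$. By the singular value decomposition, we may therefore take the rows $\ell_1,\dots,\ell_d$ of $MU$ to be orthogonal. In this basis let $E_{a,n}=(MG^{\circ n}M^\top)_{aa}$, so that $E_{a,1}=|\ell_a|^2$.

**Corollary 3.2.** *Let $\alpha_n\ge0$, for odd $n$, have sum $\alpha\in(0,\infty)$. Let $t_a$ be real numbers with $t_a\ge\sum_n\alpha_nE_{a,n}$. Then $t_a=0$ implies $\ell_a=0$, and*
$$\sum_{a:\,t_a>0}\frac{|\ell_a|^2}{t_a}\le\frac D\alpha .$$

**Proposition 3.3.** *Every block satisfies*
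$$\rho(f)\ge1+\iota(f)\,\frac{\omega}{pk+\omega}.$$

Together with mirroring, this shows that a block with $\rho=1$ exists if and only if $\omega=0$. ReLU, leaky ReLU, GELU, SiLU and softplus have $\omega=0$. The activations tanh, ELU, SELU and ReLU with a common nonzero bias have $\omega>0$. For the second group, even unlimited expansion leaves a gap when $d$ is fixed.

**Proposition 3.4.** *Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$, and put*
$$\kappa_n=d\,\mathbb E\theta_1^{n+1},\qquad \bar\rho_d=\frac{\sum_{n\text{ odd}}np_n\kappa_n}{\sum_{n\text{ odd}}p_n\kappa_n}.$$
*Every block in dimension $d$ has $\rho(f)\ge\min\{2,\bar\rho_d\}$. If the rows of $U$ are independent and uniform and $M=U^\top$, then $\rho(f)\to\bar\rho_d$ almost surely as $D\to\infty$.*

### 3.2. The exact optimum for odd activations

**Proposition 3.5.** *Let $\sigma$ be odd. In every dimension, every white block whose expansion satisfies $\rho_*(k)\le2$ has*
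$$\rho(f)\ge\rho_*(k).$$

Whiteness forces $k\ge1$, so the condition $\rho_*(k)\le2$ is automatic when $r\le2$. The bound is attained asymptotically by the orthogonal variant of SeqNet's initialization, which Hu calls O-Init.

**Proposition 3.6.** *Let $\sigma$ be odd, $d\to\infty$ and $D/d\to k\ge1$. Draw $W$ uniformly among matrices with orthonormal columns and put $M=W^\top$. Then, in probability,*
$$\|\Sigma-(pk+q)I\|\to0\qquad\text{and}\qquad\rho(f)\to\rho_*(k).$$
*The exactly white block with second layer $\Sigma^{-1/2}W^\top$ has the same limiting ratio.*

**Remark 3.7.** For general $\sigma$ and $k\ge2$, mirroring this construction gives white blocks with $\rho\le1+2\omega/(pk)+o(1)$. For odd $\sigma$, applying it to only $\iota d$ coordinates gives $\rho\le1+\iota\omega/(pk)+o(1)$. Thus Proposition 3.3 has the right order in both $k$ and $\iota$.

Tying is also necessary for optimality, apart from the free rotation of the output.

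**Proposition 3.8.** *Let $\sigma$ be odd with $r\le2$. Consider blocks with $d\to\infty$, $D/d\to k$, $\Sigma=I$, and $\|M\|,\|U\|$ bounded. If $\rho(f)\to\rho_*(k)$, then there are orthogonal matrices $O$ such that*
$$\|OM-\lambda U^\top\|_F^2=o(d),\qquad\|U^\top U-kI\|_F^2=o(d),\qquad\lambda=\big(k(pk+q)\big)^{-1/2}.$$

### 3.3. Stacking independent blocks

We model independence between blocks by inserting independent Haar orthogonal matrices $Q_l$. The weights inside each block remain arbitrary:
$$x^{(0)}\sim\mathcal N(0,I_d),\qquad x^{(l)}=M_l\,\sigma\big(\mathcal B(U_lQ_lx^{(l-1)})\big).$$
Each $\mathcal B$ uses the statistics of its actual input, with the weights held fixed. Write $F_l$ for the map $x^{(0)}\mapsto x^{(l)}$, and put $f_l(x)=M_l\sigma(U_lx)$.

**Assumption 3.9.** The derivative $\sigma'$ is bounded and Lipschitz. Each $U_l$ has unit rows, each $f_l$ is scaled to $R_f=1$, and $\|M_l\|,\|U_l\|\le\Lambda$ with $\Lambda$ independent of $d$.

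**Proposition 3.10.** *Under Assumption 3.9, for fixed $L$ and $d\to\infty$, we have $\rho(F_L)-\prod_{l=1}^L\rho(f_l)\to0$ in probability.*

**Corollary 3.11.** *Suppose in addition that $\sigma$ is odd with $r\le2$, and that all blocks are white with expansion at most $k$. Then $\rho(F_L)\ge\rho_*(k)^L-o(1)$ in probability. A stack of independent tied blocks from Proposition 3.6 has $\rho(F_L)\to\rho_*(k)^L$, with or without the rotations.*

In this class, the smallest expansion that keeps the limiting ratio at most a constant $A>1$ therefore grows with $L$ as
$$k\sim\frac{r-1}{p\log A}\,L .$$

## 4. Tying across Blocks

### 4.1. Leaving the Gaussian regime

The rotations make every block see an almost Gaussian input, so the cost in Proposition 3.5 is paid $L$ times. Without them, the early blocks can prepare a distribution on which the later ones cost almost nothing.

Split the coordinates into groups of size $m$. Give each group its own neurons $u_1,\dots,u_n\in S^{m-1}$, with tied weights. If these directions were uniformly spread, the block would act on the group, up to scale, by the radial map
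$$g_0(y)=\mathbb E_\theta\big[\theta\tanh\langle\theta,y\rangle\big]=\phi(|y|)\frac y{|y|},\qquad\phi(s)=\mathbb E\big[\theta_1\tanh(s\theta_1)\big].$$
Since $\phi$ is increasing and concave with $\phi(0)=0$, the Jacobian satisfies
$$\|\nabla g_0(y)\|=\frac{|g_0(y)|}{|y|}.$$
These factors telescope through the network, and normalization controls the one numerator that remains. Because tanh is analytic, a spherical design of strength $O(\log L)$ reproduces $g_0$ accurately enough for $L$ blocks.

### 4.2. One block, repeated

**Proposition 4.1.** *Fix an integer $m\ge3$ and $\delta>0$. There is a constant $C=C(m,\delta)$ with the following property. For every $L\ge2$ and every $d$ divisible by $m$, there is $W\in\mathbb R^{kd\times d}$ with unit rows, $W^\top W=kI$ and*
$$k\le C(\log L)^{m-1},$$
*such that the network*
$$x^{(0)}\sim\mathcal N(0,I_d),\qquad x^{(l)}=W^\top\tanh\big(\mathcal B(Wx^{(l-1)})\big)$$
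*satisfies, for every $1\le l\le L$:*

1. *The map $F_l:x^{(0)}\mapsto x^{(l)}$ is white and has mean zero.*
2. *$\rho(F_l)\le\dfrac m{m-2}+\delta$.*
3. *If $y_l$ is $x^{(l)}$ rescaled to identity covariance, then $\dfrac1C\le\dfrac1d\,\mathbb E\Big\|\dfrac{\partial y_L}{\partial y_l}\Big\|_F^2\le C$.*

With $m=3$, expansion $O(\log^2L)$ gives ratio at most $3+\delta$. Larger groups bring the ratio arbitrarily close to 1, still with polylogarithmic expansion. Part 3 says that the gradient neither explodes nor vanishes at any intermediate block.

**Remark 4.2.** On Gaussian input this block has ratio at least $\min\{2,\bar\rho_m\}>1$, by Proposition 3.4. By Proposition 3.10, inserting random rotations between its copies restores exponential growth as $d\to\infty$. The gain therefore comes entirely from the alignment of successive blocks.

## 5. Related Work and Discussion

**Exploding gradients with normalization.** The scalar bound $r\ge1$ is due to Chernoff (1981). Exponential growth under independent random weights was studied by Philipp et al. (2017), Labatie (2019), Luther and Seung (2019) and Yang et al. (2019). Proposition 3.10 is a version of the usual mean-field product rule (Poole et al., 2016) for arbitrary blocks. Soleymani et al. (2026) study the growth of Lipschitz constants under normalization, which is a worst-case quantity. Our block bounds concern the average gradient and hold for all weights.

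**Other ways to remove the growth.** Balduzzi et al. (2017) mirror ReLUs, and Martens et al. (2021) reshape the activation. Meterez et al. (2023) prove depth-independent gradient bounds with BatchNorm and linear activations, and treat tanh empirically by shrinking its gain. Proposition 4.1 keeps tanh at unit gain in every layer. Its use of evenly spread neurons with symmetric weights is borrowed from continuous attractor models (Ben-Yishai et al., 1995), and the designs come from Bondarenko et al. (2013).

**Optimality of tied weights.** The closest work to Section 3 is Shevchenko et al. (2023). They minimize the reconstruction error of two-layer autoencoders with Gaussian input and odd activations. They identify the minimizers as tied when $D\le d$, and show that tied orthogonal weights are asymptotically optimal when $D>d$. Proposition 3.6 is the same construction evaluated for a different objective.

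Our objective weights each Hermite level by its degree and constrains the output covariance. For its sharp constant we use the per-output budget of Corollary 3.2. We know of no earlier counterpart to Proposition 3.8 for $D>d$. The trace and rank argument goes back to Welch (1974); see also Vybíral (2020) and Khare (2021). The estimate behind Proposition 3.4 is an instance of Schoenberg's (1942) theory of positive definite functions on spheres.

**Limitations.** All results concern initialization with population statistics, and none of them guarantees trainability. The lower bounds require a common activation, gain and bias, and they are vacuous when $\omega=0$. We have not optimized the constant in Proposition 4.1. We also do not know whether its expansion must grow with $L$ at all.

## 6. Conclusion

For tanh and similar odd activations, SeqNet's orthogonal tying is asymptotically the best white block on Gaussian input. Among blocks with bounded norms it is essentially the only optimal one. Wide stacks of such blocks, drawn independently, still need expansion proportional to their depth. For tanh, repeating one suitably structured tied block lowers that requirement to the square of the logarithm of the depth.

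## References

D. Balduzzi, M. Frean, L. Leary, J. P. Lewis, K. W.-D. Ma, and B. McWilliams. The shattered gradients problem: If resnets are the answer, then what is the question? In *ICML*, 2017.

R. Ben-Yishai, R. Lev Bar-Or, and H. Sompolinsky. Theory of orientation tuning in visual cortex. *PNAS*, 92, 1995.

A. Bondarenko, D. Radchenko, and M. Viazovska. Optimal asymptotic bounds for spherical designs. *Annals of Mathematics*, 178, 2013.

H. Chernoff. A note on an inequality involving the normal distribution. *Annals of Probability*, 9, 1981.

K. Hu. Revisiting exploding gradient: A ghost that never leaves. Manuscript, n.d.

A. Khare. Sharp nonzero lower bounds for the Schur product theorem. *Proceedings of the AMS*, 149, 2021.

A. Labatie. Characterizing well-behaved vs. pathological deep neural networks. In *ICML*, 2019.

K. Luther and H. S. Seung. Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942, 2019.

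J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765, 2021.

A. Meterez, A. Joudaki, F. Orabona, A. Immer, G. Rätsch, and H. Daneshmand. Towards training without depth limits: Batch normalization without gradient explosion. arXiv:2310.02012, 2023.

G. Philipp, D. Song, and J. G. Carbonell. The exploding gradient problem demystified. arXiv:1712.05577, 2017.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. In *NeurIPS*, 2016.

I. J. Schoenberg. Positive definite functions on spheres. *Duke Mathematical Journal*, 9, 1942.

A. Shevchenko, K. Kögler, H. Hassani, and M. Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. In *ICML*, 2023.

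A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, and P. Jaillet. On Lipschitz explosion in deep neural networks with normalization. arXiv:2611.08775, 2026.

J. Vybíral. A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 368, 2020.

L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20, 1974.

G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, and S. S. Schoenholz. A mean field theory of batch normalization. In *ICLR*, 2019.

## A. Proofs deferred from the main text

**Proof of Proposition 3.1.** Choose an orthogonal $O$ such that $OMU$ is symmetric positive semidefinite, and let $v_i$ be the columns of $OM$. Write $n=2j+1$. Let $X$ have columns $u_i^{\otimes(j+1)}$, let $Y$ have columns $v_i\otimes u_i^{\otimes j}$, and put $N=YX^\top$. Since $|u_i|=1$,
$$\operatorname{tr}N=\sum_i\langle v_i,u_i\rangle=\|MU\|_*,\qquad\|N\|_F^2=\sum_{i,i'}\langle v_i,v_{i'}\rangle G_{ii'}^{\,2j+1}=T_n .$$
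Let $\Pi$ be the orthogonal projector onto the column space of $X$. It has rank at most $D$, and $N\Pi=N$. Hence $\operatorname{tr}N=\operatorname{tr}(N\Pi)\le\sqrt D\,\|N\|_F$. ∎

**Proof of Corollary 3.2.** Take $w_a\ge0$ and apply Proposition 3.1 to $\operatorname{diag}(w)M$. The vectors $w_a\ell_a$ are orthogonal, so the nuclear norm is $\sum_aw_a|\ell_a|$. Multiplying by $\alpha_n$ and summing over $n$ gives
$$\alpha\Big(\sum_aw_a|\ell_a|\Big)^2\le D\sum_aw_a^2t_a .$$
A coordinate vector $w$ gives the first claim. For the second, take $w_a=|\ell_a|/t_a$ when $t_a>0$ and $w_a=0$ otherwise. ∎

**Proof of Proposition 3.3.** We may assume $\omega>0$. Let $t_a=\sum_{n\ge2}(n-1)p_nE_{a,n}$. By (2),
$$\sum_at_a=(\rho-1)\operatorname{tr}\Sigma,\qquad\Sigma_{aa}\le p|\ell_a|^2+t_a .$$
Apply Corollary 3.2 with $\alpha_n=(n-1)p_n$. It shows that $\Sigma_{aa}=0$ when $t_a=0$, and that $\sum_{t_a>0}\Sigma_{aa}/t_a\le pD/\omega+d$. Since $(\Sigma^{1/2})_{aa}\le\sqrt{\Sigma_{aa}}$, Cauchy–Schwarz gives
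$$(\operatorname{tr}\Sigma^{1/2})^2\le(\rho-1)\operatorname{tr}\Sigma\cdot(pD/\omega+d).$$
This rearranges to the claim. ∎

**Proof of Proposition 3.4.** Fix an odd $n$ and a row $c$ of $M$. Put
$$\ell=\sum_ic_iu_i,\qquad\tau=\sum_ic_iu_i^{\otimes n},\qquad\Psi=\mathbb E\big[\langle\ell,\theta\rangle\theta^{\otimes n}\big].$$
By rotational symmetry, $\langle\Psi,u^{\otimes n}\rangle=\kappa_n\langle\ell,u\rangle/d$ for every unit vector $u$. Hence $\langle\Psi,\tau\rangle=\kappa_n|\ell|^2/d$ and $|\Psi|^2=\kappa_n|\ell|^2/d^2$. Cauchy–Schwarz gives $|\tau|^2\ge\kappa_n|\ell|^2$, and summing over rows gives $T_n\ge\kappa_nT_1$.

Let $s=\min\{2,\bar\rho_d\}$. Since $\kappa_1=1$ and $n\ge s$ for $n\ge2$,
$$\sum_n(n-s)p_nT_n\ge T_1\sum_{n\text{ odd}}(n-s)p_n\kappa_n\ge0 .$$
This is the lower bound.

For $M=U^\top/D$ we have $T_n=D^{-2}\sum_{i,j}G_{ij}^{n+1}\le1$. The empirical measure of the rows converges almost surely to the uniform measure. So $T_n\to\kappa_n/d$ for odd $n$ and $T_n\to0$ for even $n$. Dominated convergence in (2) finishes the proof. ∎

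**Proof of Proposition 3.5.** Scale $M$ so that $\Sigma=I$, and write a bar for the average over $a\in\{1,\dots,d\}$. Put
$$y_a=\sum_{n\ge3}p_nE_{a,n}=1-p|\ell_a|^2,\qquad P=pk,\qquad y_*=\frac q{P+q}.$$
Apply Corollary 3.2 with $\alpha_1=0$, $\alpha_n=p_n$ for $n\ge3$, and $t_a=y_a$. It shows that $0<y_a\le1$ and $\overline{1/y}\le1+P/q=1/y_*$. Therefore
$$\overline{(y-y_*)^2}\le\overline{(y-y_*)^2/y}=\bar y-2y_*+y_*^2\,\overline{1/y}\le\bar y-y_*=:\Delta.\tag{3}$$
In particular $\Delta\ge0$.

Let $S=\overline{\sqrt{1-y}}$. Proposition 3.1 says that
$$T_n/d\ge S^2/P\qquad\text{for odd }n.\tag{4}$$
We also have
$$S^2\ge2S\sqrt{1-y_*}-(1-y_*)=1-\bar y-\overline{\big(\sqrt{1-y}-\sqrt{1-y_*}\big)^2}.$$
The last average is at most $\overline{(y-y_*)^2}/(1-y_*)$. By (3),
$$S^2\ge1-y_*-\frac{2P+q}P\,\Delta .$$

Let $h=\sum_{n\ge3}(n-3)p_n=r-1-2q$, which is nonnegative. Only odd levels occur, so (2) and (4) give
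$$\rho-1=2\bar y+\sum_{n\ge3}(n-3)p_n\frac{T_n}d\ \ge\ 2\bar y+\frac hPS^2\ \ge\ \frac{2q+h}{P+q}+\Big(2-\frac{h(2P+q)}{P^2}\Big)\Delta .$$
The first term on the right is $\rho_*(k)-1$. The hypothesis $\rho_*(k)\le2$ is equivalent to $h\le P-q$. Substituting this into the coefficient of $\Delta$ yields
$$\rho(f)-\rho_*(k)\ge\frac{q(P+q)}{P^2}\,\Delta\ge0.\tag{5}$$
∎

**Proof of Proposition 3.6.** For a fixed unit vector $v$, the number $v^\top WW^\top v$ is distributed as the squared length of the first $d$ coordinates of a uniform point of $S^{D-1}$. Apply concentration on the sphere and a union bound to the vectors $e_i$ and $(e_i+e_j)/\sqrt2$. This gives $\max_{i,j}|(WW^\top)_{ij}-\delta_{ij}/k|\to0$ in probability. Hence
$$\|U-\sqrt kW\|\to0,\qquad\|G\|\to k,\qquad\mu:=\max_{i\ne j}|G_{ij}|\to0 .$$

For $n\ge3$ we have $\sum_{j\ne i}|G_{ij}|^n\le\mu(G^2)_{ii}\le\mu\|G\|$. So $\|G^{\circ n}-I\|\to0$ uniformly in $n\ge3$. Since $p_2=0$, equation (2) gives, in operator norm,
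$$\Sigma=(pk+q)I+o(1),\qquad\mathbb EJJ^\top=(pk+r-p)I+o(1).$$
All the claims follow. ∎

**Proof of Proposition 3.8.** Let $\Lambda$ bound $\|M\|$ and $\|U\|$. Write $A\approx B$ when $\|A-B\|_F^2=o(d)$. Fix an odd $n=2j+1\ge3$ with $p_n>0$, and take $O,v_i,X,Y,N,\Pi$ from the proof of Proposition 3.1.

*Step 1: near-equality.* By (5), $\Delta\to0$. The singular values of $MU$ are $\sqrt{(1-y_a)/p}$, so by (3) they converge in mean square to $k\lambda$. Thus
$$OMU\approx k\lambda I,\qquad\operatorname{tr}N=\lambda D+o(d).$$
Moreover,
$$\sum_{n'\ge3}p_{n'}\Big(\frac{T_{n'}}d-\frac{S^2}P\Big)=\bar y-\frac{qS^2}P\to0 .$$
Every term is nonnegative by (4), so $T_n=\lambda^2D+o(d)$. It follows that
$$\|N-\lambda\Pi\|_F^2+\lambda^2(D-\operatorname{rank}\Pi)=T_n-2\lambda\operatorname{tr}N+\lambda^2D=o(d).\tag{6}$$

*Step 2: a cancellation rule.* Entrywise multiplication by a correlation matrix does not increase the operator norm. Since $X^\top X=G\circ G^{\circ j}$ and $Y^\top Y=(M^\top M)\circ G^{\circ j}$, we get $\|X\|,\|Y\|\le\Lambda$.

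Put $c=\lambda/(2\Lambda)$. If $w$ is a unit left singular vector of $X$ with singular value in $(0,c]$, then $|(N-\lambda\Pi)w|\ge\lambda/2$. By (6), there are $o(d)$ such singular values, and $\ker X$ has dimension $o(d)$. So every matrix $A$ with $D$ columns satisfies
$$\|A\|_F^2\le c^{-2}\|AX^\top\|_F^2+o(d)\,\|A\|^2 .$$
In particular, if $\|A\|$ is bounded and $AX^\top\approx0$, then $A\approx0$.

*Step 3: tying.* Let $\mathcal S$ swap the first two tensor factors. Then $(I-\mathcal S)\Pi=0$, so (6) gives $(I-\mathcal S)YX^\top\approx0$. Step 2 gives $(I-\mathcal S)Y\approx0$. With $\beta_i=\langle v_i,u_i\rangle$, column $i$ of this matrix has squared norm $2|v_i-\beta_iu_i|^2$. Hence $\sum_i|v_i-\beta_iu_i|^2=o(d)$.

Next, $(X^\top Y-\lambda I)X^\top=X^\top(N-\lambda\Pi)\approx0$, so $X^\top Y\approx\lambda I$. The diagonal entries of $X^\top Y$ are the $\beta_i$, so $\sum_i(\beta_i-\lambda)^2=o(d)$.

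Together these give $OM\approx\lambda U^\top$. Finally, $\lambda U^\top U\approx OMU\approx k\lambda I$. ∎

**Proof of Proposition 3.10.** Each hidden width satisfies $D=\|U_l\|_F^2\le\Lambda^2d$, and each $\rho(f_l)$ is bounded and at least 1. Passing to subsequences, assume $\prod_{i\le l}\rho(f_i)\to\pi_l$ for every $l\le L$.

Let $\mathbb E_x$ average over inputs with the rotations fixed. Put $\bar x_l=x^{(l)}-\mathbb E_xx^{(l)}$ and $\dot x_l=\nabla F_l(x^{(0)})\dot x_0$, where $\dot x_0$ is an independent standard Gaussian vector. We prove the following by induction on $l$.

* **(a)** There are a constant $K_l$ and an event $\Omega_l$, determined by $Q_1,\dots,Q_l$ and of probability tending to 1, on which $F_l$ is $K_l$-Lipschitz.
* **(b)** $|\bar x_l|^2/d\to1$ and $|\dot x_l|^2/d\to\pi_l$ in probability, jointly over rotations and inputs.

On $\Omega_l$ the variables in (b) have bounded second moments. So (a) and (b) imply $R_f(F_l)\to1$ and $R_b(F_l)\to\pi_l$ in probability, which proves the proposition. Both hold for $l=0$. Assume them for $l$, and drop the index $l+1$ from $Q,U,M,f$.

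*Normalization.* On $\Omega_l$, the Gaussian Poincaré inequality bounds the covariance of $x^{(l)}$ by $\|\Sigma_l\|\le K_l^2$. The next BatchNorm divides coordinate $i$ by $s_i$, where $s_i^2=u_i^\top Q\Sigma_lQ^\top u_i$. The vector $Q^\top u_i$ is uniform on the sphere and $\operatorname{tr}\Sigma_l/d\to1$. Concentration and a union bound give $\max_i|s_i-1|\to0$ in probability. This proves (a) with $\Omega_{l+1}=\Omega_l\cap\{\min_is_i\ge1/2\}$.

*Gaussian coupling.* Let $\bar x_l'$ come from an independent second input. On $\Omega_l$, the pairwise inner products of $\bar x_l,\bar x_l',\dot x_l$ have second moments $O(d)$. Together with (b), this shows that the Gram matrix of $\bar x_l,\bar x_l',\dot x_l/\sqrt{\pi_l}$, divided by $d$, tends to $I_3$.

The matrix $Q$ sends the Gram–Schmidt frame of these vectors to a uniform frame. That is also the law of the Gram–Schmidt frame of independent standard Gaussian vectors $g,g',\dot g$. We can therefore couple so that
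$$Q\bar x_l\simeq g,\qquad Q\bar x_l'\simeq g',\qquad Q\dot x_l\simeq\sqrt{\pi_l}\,\dot g,$$
where $\simeq$ means that the difference has length $o(\sqrt d)$ in probability.

The normalized pre-activation $z$ then satisfies $z\simeq Ug$, so $x^{(l+1)}\simeq f(g)$. For any $\tau>0$,
$$\big|(\sigma'(z)-\sigma'(Ug))\circ U\dot g\big|^2\le\tau^2\operatorname{Lip}(\sigma')^2|z-Ug|^2+4\|\sigma'\|_\infty^2\sum_i(U\dot g)_i^2\,\mathbf 1\{|(U\dot g)_i|>\tau\}.$$
Each $(U\dot g)_i$ is standard normal. Letting $d\to\infty$ and then $\tau\to\infty$ gives $\dot x_{l+1}\simeq\sqrt{\pi_l}\,\nabla f(g)\dot g$.

*Concentration.* Let $\nu=\mathbb Ef(g)$. The functions $|f(g)-\nu|$ and $\|\nabla f(g)\|_F$ have Lipschitz constants independent of $d$, so their variances are bounded. Given $g$, the variable $|\nabla f(g)\dot g|^2$ has mean $\|\nabla f(g)\|_F^2$ and variance $O(d)$. Hence $|x^{(l+1)}-\nu|^2/d\to1$ and $|\dot x_{l+1}|^2/d\to\pi_{l+1}$.

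It remains to replace $\nu$ by $\mathbb E_xx^{(l+1)}$. Since $\mathbb E\langle f(g)-\nu,f(g')-\nu\rangle^2=O(d)$, the coupling gives
$$\langle x^{(l+1)}-\nu,\ x'^{(l+1)}-\nu\rangle/d\to0 .$$
On $\Omega_{l+1}$ we have $|x^{(l+1)}-\nu|=O(\sqrt d+|\bar x_l|)$, so this quantity is uniformly integrable there. Averaging over both inputs gives $|\mathbb E_xx^{(l+1)}-\nu|^2/d\to0$. This proves (b). ∎

**Proof of Corollary 3.11.** The lower bound follows from Propositions 3.5 and 3.10, since $\rho_*$ is decreasing. For tied blocks with rotations, condition on the weights and use Propositions 3.6 and 3.10.

For tied blocks without rotations, replace $W_l$ by $W_lO_l$, with independent Haar matrices $O_l$. This preserves the law of the network. It also inserts the independent Haar matrices $Q_l=O_lO_{l-1}^\top$, with $O_0=I$, and a final rotation that does not affect $\rho$. ∎

**Proof of Proposition 4.1.** We use the same weights on each group of $m$ coordinates. The groups are independent and identically distributed, so it suffices to treat $d=m$.

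*Step 1: the weights.* A $t$-design is a finite family in $S^{m-1}$ on which every polynomial of degree at most $t$ has the same average as on the sphere. Bondarenko et al. (2013) prove that $t$-designs with $O_m(t^{m-1})$ points exist for every $t$. Take one with $t\ge4$, to be fixed below. List its images under all signed permutations of the coordinates, with multiplicity, as the rows $u_1,\dots,u_n$ of $W$.

This family is again a $t$-design. Hence $W^\top W=kI$ with $k=n/m=O_m(t^{m-1})$. Define
$$g(y)=\frac1n\sum_iu_i\tanh\langle u_i,y\rangle,\qquad y_0=x,\qquad y_{l+1}=\frac{g(y_l)}{s_l},\qquad s_l^2=\frac{\mathbb E|g(y_l)|^2}m .$$
The map $g$ commutes with signed permutations. So each $y_l$ has mean zero and identity covariance. By induction, $x^{(l)}$ is a positive multiple of $y_l$ and $\mathcal B(Wx^{(l)})=Wy_l$. This proves part 1.

*Step 2: the first block.* Put $v=|x|^2/m$, $w=m|g(x)|^2$ and $z_i=\langle u_i,x\rangle$. From $W^\top W=kI$ we get $w\le1$ and $\|\nabla g\|\le1/m$. By the design property, the $z_i^2$ average to $v$ and the $z_i^4$ average to at most $3v^2$. Use $z\tanh z\ge z^2/\sqrt{1+z^2}$ and Jensen's inequality with weights proportional to $z_i^2$. This gives
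$$\langle g(x),x\rangle\ge\frac v{\sqrt{1+3v}},\qquad\text{and hence}\qquad w\ge\frac v{1+3v}.$$
By Cauchy–Schwarz, $\mathbb Ew\ge1/\mathbb E[v+3v^2]=1/(4+6/m)\ge1/6$.

Let $H(x)=|x|^{-2}+3/m$. It is integrable, because $\mathbb E|x|^{-2}=1/(m-2)$. Since $|y_1|^2=mw/\mathbb Ew$, for $x\ne0$ we have
$$\frac1{H(x)}\le|y_1|^2\le6m,\qquad\frac{\|\nabla g(x)\|^2}{|g(x)|^2}\le H(x).\tag{7}$$

*Step 3: the block is almost radial.* Fix $R\ge\sqrt{12m}$, and let $B$ be the ball of radius $R$ about the origin. Take $g_0$ and $\phi$ from Section 4.1. The function $\chi(s)=\phi(s)/s$ is positive and decreasing. The eigenvalues of $\nabla g_0(y)$ are $\phi'(|y|)$ and $\chi(|y|)$, so $\|\nabla g_0(y)\|=\chi(|y|)$.

The function $\operatorname{sech}^2$ is analytic near $[-R,R]$. By Bernstein's approximation theorem, a polynomial of degree $t-2$ approximates it there with error $O_R(e^{-ct})$, where $c=c(R)>0$. The matrices $\nabla g(y)$ and $\nabla g_0(y)$ are the averages of $uu^\top\operatorname{sech}^2\langle u,y\rangle$ over the design and over the sphere. The two averages agree when $\operatorname{sech}^2$ is replaced by that polynomial. Therefore
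$$\|\nabla g-\nabla g_0\|\le\epsilon\,\chi(R)\ \text{ on }B,\qquad\epsilon=O_{m,R}(e^{-ct}).$$
Integrating from the origin gives $(1-\epsilon)\phi(|y|)\le|g(y)|\le(1+\epsilon)\phi(|y|)$ on $B$.

Put $\gamma=(1+\epsilon)/(1-\epsilon)$. For nonzero $y,y'\in B$ we obtain
$$\|\nabla g(y)\|\le\gamma\,\frac{|g(y)|}{|y|},\qquad\frac{|g(y')|}{|g(y)|}\le\gamma\max\Big\{1,\frac{|y'|}{|y|}\Big\}.\tag{8}$$
Fix $\Gamma\in(1,\sqrt2]$, and choose $t=O_{m,R,\Gamma}(\log L)$ so that $\epsilon<1$ and $\gamma^L\le\Gamma$.

*Step 4: the signal stays in $B$.* Let $R_l=\sup_x|y_l|$, and suppose $R_l\le R$. Then
$$(1-\epsilon)\chi(R_l)|y_l|\le|g(y_l)|\le(1+\epsilon)\chi(R_l)R_l .$$
The left inequality and $\mathbb E|y_l|^2=m$ give $s_l\ge(1-\epsilon)\chi(R_l)$. Hence $R_{l+1}\le\gamma R_l$. By (7) and induction, $R_l\le\Gamma\sqrt{6m}\le\sqrt{12m}$ for $1\le l\le L$.

*Step 5: part 2.* The first inequality in (8) telescopes. For nonzero $x\in B$ it gives
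$$\Big\|\frac{\partial y_l}{\partial x}\Big\|\le\Gamma\,\frac{|y_l|}{|x|}.$$
For $x\notin B$ we use (7) for the first block, and get $\|\partial y_l/\partial x\|^2\le\Gamma^2|y_l|^2H(x)\le37\Gamma^2$.

Iterating the second inequality in (8) shows that $|y_l(x)|\le\Gamma|y_l(x')|$ whenever $|x|\le|x'|\le R$. So the nondecreasing function $\psi(s)=\inf\{|y_l(x)|:s\le|x|\le R\}$ satisfies
$$\psi(|x|)\le|y_l(x)|\le\Gamma\psi(|x|)\qquad\text{on }B .$$
Conditionally on $x\in B$, a nondecreasing and a nonincreasing function of $|x|$ have nonpositive covariance. Thus
$$\mathbb E\Big[\frac{\psi(|x|)^2}{|x|^2};B\Big]\le\frac{\mathbb E|y_l|^2\;\mathbb E|x|^{-2}}{\mathbb P(B)}=\frac m{(m-2)\,\mathbb P(B)}.$$
Combining these bounds,
$$\rho(F_l)\le\mathbb E\Big\|\frac{\partial y_l}{\partial x}\Big\|^2\le\frac{\Gamma^4m}{(m-2)\,\mathbb P(B)}+37\Gamma^2\,\mathbb P(B^c).\tag{9}$$
Choose $R$ large and $\Gamma$ close to 1, depending only on $m$ and $\delta$. This proves part 2, with $k=O_{m,\delta}((\log L)^{m-1})$.

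*Step 6: part 3.* Telescoping (8) gives $\|\partial y_L/\partial y_l\|\le\Gamma|y_L|/|y_l|$. Since $\mathbb E|y_l|^2=m$, some input $x'$ has $|y_l(x')|\ge\sqrt m$. Iterate the second inequality in (8) from the first block onward, and use (7):
$$\frac{\sqrt m}{|y_l(x)|}\le\Gamma\,\frac{\sqrt{6m}}{|y_1(x)|}\le\Gamma\sqrt{6mH(x)} .$$
Hence $\mathbb E\|\partial y_L/\partial y_l\|^2\le72\,m\,\Gamma^4\,\mathbb EH$, which gives the upper bound.

For the lower bound, let $\eta$ be the first coordinate of $y_L$. It has mean zero, variance one and $|\eta|\le\sqrt{12m}$, so $\mathbb E|\eta|\ge1/\sqrt{12m}$. The $L^1$ Gaussian Poincaré inequality (Pisier, 1986) states that $\mathbb E|\eta-\mathbb E\eta|\le\sqrt{\pi/2}\;\mathbb E|\nabla\eta|$. With the chain rule and Cauchy–Schwarz, it gives
$$\frac1{6\pi m}\le(\mathbb E|\nabla\eta|)^2\le\mathbb E\Big\|\frac{\partial y_L}{\partial y_l}\Big\|^2\;\mathbb E\Big\|\frac{\partial y_l}{\partial x}\Big\|^2 .$$
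The last factor is bounded by (9). Since $\|A\|^2\le\|A\|_F^2\le m\|A\|^2$ for $m\times m$ matrices, part 3 follows. ∎
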